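# Guarded Empirical Bayes Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes regret minimization tunes a bandit algorithm on sampled problem instances and deploys the result. We ask whether the tuned algorithm should be deployed unchanged, and show that doing so can waste almost the entire sample. Consider UCB1 with $K$ arms and horizon $n$. In the worst case, coming within $\varepsilon\sqrt{Kn}$ of the Bayes regret of the best confidence width takes $\tilde\Theta(\sqrt{n/K}/\varepsilon^2)$ instances if the tuner must return a width, but only $\tilde O(1/\varepsilon^2)$ instances otherwise. Our tuner minimizes a clipped regret and runs the winner under a guard that enforces the clipping. It applies to any finite class of agents, with a sample size independent of the horizon. We prove that its rate is optimal up to a logarithmic factor, and up to a constant when $K$ is fixed.

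## 1 Introduction

In a *stochastic bandit*, an agent pulls one of $K$ arms in each of $n$ rounds and learns only from the rewards that it collects. Algorithms such as UCB1 [1] explore by means of confidence intervals, and narrower intervals often work better than those prescribed by theory. Hsu et al. [2] turned this observation into a method, *empirical Bayes regret minimization*. They draw $s$ problem instances from a prior, simulate the algorithm on them, and search for the width with the lowest average regret.

This average is hard to estimate. A narrow interval saves a little on most runs, but occasionally abandons the best arm at a cost of order $n$. A small sample sees the savings and may miss the failures. Tuning can then do harm. In the Bernoulli experiment of [2], tuning Thompson sampling with a budget of $50$ raises its regret from $46.1$ to $74.9$.

One may hope to fix this with a better rule for choosing the width. We ask a different question: *if the goal is to match the best width, should the tuner return a width at all?* The answer is no. The best achievable worst-case excess Bayes regret, relative to the best width, is as follows.

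| Output of the tuner | Excess Bayes regret |
|---|---|
| UCB1 with a learned width | $\tilde\Theta\big(\min\{\sqrt{Kn},\ K^{1/4}n^{3/4}/\sqrt s\}\big)$ |
| Any agent | $\tilde\Theta\big(\sqrt{Kn/s}\big)$ |

The tilde hides powers of $\log(ns)$. The lower bound in the second row holds for $s$ up to order $n/(K\log n)$, where the excess has fallen to about $K$.

We make three contributions. First, we show that the regret of any agent can be capped at a level $y\ge\sqrt{Kn}$ for a price of order $Kn/y$, plus the cost of falling back to a safe agent when the agent fails. Second, we use this to compete with any $N$ agents at excess $O(\sqrt{Kn\log(N)\log(s)/s})$. The result extends to any bandit model with bounded rewards that admits $O(\sqrt n)$ regret. Finally, we prove the lower bounds in the table, and a lower bound with the correct dependence on $N$. The best earlier guarantee that we know for tuning UCB is $\tilde O(n\sqrt{K/s})$ [3].

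## 2 Setting

We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$, and $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

A *problem instance* $P$ gives each arm $i$ a reward distribution on $[0,1]$ with mean $\mu_i$. Each pull produces a fresh reward. Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$. If agent $A$ pulls arms $I_1,\dots,I_n$, its *pseudo-regret* is
$$G(A)=\sum_{t=1}^n\Delta_{I_t}\in[0,n].$$
We write $R(A,P)=\mathbb E[G(A)\mid P]$. The *Bayes regret* under a prior $\mathcal P$ is $R(A)=\mathbb E_{P\sim\mathcal P}R(A,P)$.

A *tuner* receives i.i.d. instances $P_1,\dots,P_s\sim\mathcal P$, may simulate agents on them, and returns an agent $\hat A$. It may randomize. Its *excess* against a class $\mathcal A$ is $\mathbb E R(\hat A)-\inf_{A\in\mathcal A}R(A)$.

Our main example is the class $\{A_\gamma:\gamma\in[0,1]\}$ of [2], for $2\le K\le n$. Agent $A_\gamma$ pulls each arm once and then maximizes
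$$\hat\mu_i+\gamma\sqrt{2\log(n)/T_i},$$
where $T_i$ is the number of pulls of arm $i$ so far and $\hat\mu_i$ is their average reward. Ties are broken in a fixed order. The standard analysis [1] gives
$$R(A_1,P)\le K+1+\min\Big\{\sum_{i:\Delta_i>0}\frac{8\log n}{\Delta_i},\ \sqrt{8Kn\log n}\Big\}.\tag{1}$$

Let $\mathcal E_{\rm any}$ be the infimum over tuners of the supremum over priors of the excess against this class. Let $\mathcal E_{\rm width}$ be the same quantity when the tuner must return some $A_\gamma$.

## 3 Guarded Tuning

Our method uses an untuned algorithm with a worst-case guarantee.

**Assumption 1.** There is $b\ge1$ and, for each $t\le n$, a *safe agent* $S_t$ whose expected $t$-round regret on every instance $P$ of the model is at most $\rho_P(t)$. The function $\rho$ is known and satisfies $\rho_P(t)\le b\sqrt t$.

We can always take $\rho_P(t)=b\sqrt t$. With $K$ arms, MOSS [4] gives $b=C\sqrt K$. In a structured model, such as a linear bandit, $b$ can be much smaller. We set
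$$B=b\sqrt n,\qquad h_k=2^kB,\qquad t_j=\lceil n/4^j\rceil .$$

### 3.1 The Guard

The average reward of a safe agent estimates $\mu_*$. The guard uses this estimate to monitor $A$. When $A$ appears to have lost $h_k$, the guard pauses it and obtains a more accurate estimate.

> **Algorithm 1: Guarded agent $A^{(k)}$, for $k\ge0$ with $4^k\le n$.**
>
> 1. Set $m\gets0$ and $W\gets0$.
> 2. For $j=k,k-1,\dots,0$:
>    - Run a fresh copy of $S_{t_j}$ for $t_j$ rounds. Let $v_j$ be its average reward.
>    - While $mv_j-W<h_k$, let $A$ play one round, add its reward to $W$, and increase $m$ by one.
>
> Stop as soon as $n$ rounds have been played in total.

Agent $A$ sees only its own rounds and is never restarted. Since $t_0=n$, the algorithm fills the horizon. When $4^k>n$, we let $A^{(k)}=A$.

### 3.2 Clipped Empirical Regret

The *premium* of level $k$ is
$$\pi_k(P)=16\cdot4^{-k}\Big(B+\sum_{j=0}^k4^j\rho_P(t_j)\Big)$$
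when $4^k\le n$, and zero otherwise. For $4^j\le n$, we have $t_j\le2n/4^j$ and hence $\rho_P(t_j)\le\sqrt2\,B2^{-j}$. Therefore $\pi_k(P)\le64B2^{-k}$.

We run each candidate $A$ once, without a guard, on each sampled instance. The *score* of a run at level $k$ is
$$X(A,k)=\big(G(A)\wedge6h_k\big)+3B\,\mathbb 1\{G(A)>h_k/2\}+\pi_k(P)\in[0,73h_k].$$
Let $X_i(A,k)$ be the score on $P_i$.

> **Algorithm 2: Guarded tuning.** The inputs are a finite class $\mathcal A$ and an integer $J\ge0$.
>
> 1. Set $\lambda=1/(150h_J)$ and $\kappa_k=(J-k+1)/(\lambda s)$.
> 2. Find $(A,k)\in\mathcal A\times\{0,\dots,J\}$ that minimizes
> $$\frac1s\sum_{i=1}^s\big(X_i(A,k)+\lambda X_i(A,k)^2\big)+\kappa_k.$$
> 3. Return $\hat A=A^{(k)}$.

## 4 Analysis

The analysis has three steps. First, we show that the expected score of an unguarded run bounds the regret of the guarded agent.

**Lemma 1.** For any agent $A$, level $k$, and instance $P$, we have $R(A^{(k)},P)\le\mathbb E[X(A,k)\mid P]$.

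*Proof.* If $4^k>n$, then $h_k>n$ and nothing is clipped, so the claim is immediate. Otherwise, fix $P$ and write $h=h_k$. Generate in advance one complete run of $A$ and one of each $S_{t_j}$, all independently. Algorithm 1 can be realized by revealing prefixes of these runs. In particular, every $v_j$ is defined, whether or not its block is played.

Let $W_m$ and $G_m$ be the reward and pseudo-regret of $A$ in its first $m$ rounds, and let $G=G_n$. Then
$$m\mu_*-W_m=G_m-M_m,$$
where $M_m$ is a martingale whose increments lie in predictable intervals of length one. Let $M=\max_{m\le n}|M_m|$. Since $h\ge2^k\sqrt n$, the maximal inequalities of Kolmogorov and of Azuma and Hoeffding give
$$\mathbb P(M\ge h/4)\le4\cdot4^{-k},\qquad \mathbb E(M-h)_+\le\int_h^\infty2e^{-2x^2/n}\,dx\le B4^{-k}.\tag{2}$$
Likewise, $t_j(\mu_*-v_j)$ is a nonnegative pseudo-regret with mean at most $b\sqrt{t_j}$, minus a centered term with variance at most $t_j/4$. Using $t_j\ge n/4^j$, and Chebyshev's inequality for the second bound, we get
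$$n\,\mathbb E(\mu_*-v_j)_+\le\tfrac32B2^j,\qquad \mathbb P\big(n(v_j-\mu_*)\ge h/4\big)\le4\cdot4^{j-k}.\tag{3}$$

*Rounds played by $A$.* Suppose that $A$ plays $\tau$ rounds. If $\tau\ge1$, its last round was allowed because $(\tau-1)v_j-W_{\tau-1}<h$ for some $j$. So in all cases
$$G_\tau\le G\wedge(h+1+U+M),\qquad U=n\sum_{j=0}^k(\mu_*-v_j)_+.$$
The variable $U$ is independent of $(G,M)$, and $\mathbb EU\le3h$ by (3). The bound on $G_\tau$ is concave and nondecreasing in $U$. Jensen's inequality and (2) yield
$$\mathbb EG_\tau\le\mathbb E[G\wedge(5h+M)]\le\mathbb E[G\wedge6h]+B4^{-k}.$$

*Rounds played by safe agents.* Block $k$ costs at most $\rho_P(t_k)$. A block $j<k$ starts only if $mv_{j+1}-W_m\ge h$ for some $m\le n$. This implies one of the events
$$G>h/2,\qquad M\ge h/4,\qquad n(v_{j+1}-\mu_*)\ge h/4.$$
Their union is independent of the run of $S_{t_j}$, and truncating a run cannot increase its pseudo-regret. By (2) and (3), block $j$ costs at most
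$$\rho_P(t_j)\big(\mathbb P(G>h/2)+4\cdot4^{-k}+16\cdot4^{j-k}\big).$$
We add all contributions and use $\sum_j\rho_P(t_j)\le3B$. This gives
$$R(A^{(k)},P)\le\mathbb E[G\wedge6h]+3B\,\mathbb P(G>h/2)+13B4^{-k}+16\sum_{j=0}^k4^{j-k}\rho_P(t_j).$$
The last two terms sum to at most $\pi_k(P)$. ∎

The second step is a standard second-moment bound for selection.

**Lemma 2.** Let $(X_\theta)$ be a finite family of random variables in $[0,1/(2\lambda)]$ with means $\bar X_\theta$, and suppose that $\sum_\theta e^{-\lambda s\kappa_\theta}\le N$. Given $s$ i.i.d. copies of each variable, let $\hat\theta$ minimize $\hat L_\theta=\frac1s\sum_i(X_{\theta,i}+\lambda X_{\theta,i}^2)+\kappa_\theta$. Then
$$\mathbb E\bar X_{\hat\theta}\le\min_\theta\big\{\bar X_\theta+\lambda\mathbb EX_\theta^2+\kappa_\theta\big\}+\frac{\log N}{\lambda s}.$$

*Proof.* For $x\in[0,1/2]$, we have $e^{-x-x^2}\le1-x$. Therefore
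$$\mathbb Ee^{\lambda s(\bar X_\theta-\hat L_\theta)}\le e^{-\lambda s\kappa_\theta}\big(e^{\lambda\bar X_\theta}(1-\lambda\bar X_\theta)\big)^s\le e^{-\lambda s\kappa_\theta}.$$
Summing over $\theta$ and applying Jensen's inequality gives $\mathbb E\max_\theta(\bar X_\theta-\hat L_\theta)\le\log(N)/(\lambda s)$. Finally, $\mathbb E\hat L_{\hat\theta}\le\min_\theta\mathbb E\hat L_\theta$. ∎

The third step shows that the best level has a small second moment. The reason is that a heavy tail would make a lower level worth its premium. Define
$$\Lambda_J=1+\sup_P\frac1B\sum_{0\le j\le J,\ 4^j\le n}2^j\rho_P(t_j)\ \le\ 3(J+1).$$

**Lemma 3.** For any agent $A$, there is $k\le J$ such that
$$\mathbb EX(A,k)+\lambda\mathbb EX(A,k)^2+\kappa_k\le\mathbb E[G(A)\wedge6h_J]+C\Big(\lambda\Lambda_JB^2+\frac1{\lambda s}\Big).$$

*Proof.* Write $G=G(A)$ and $F_k=\mathbb EX(A,k)+\kappa_k$. Let $k_*$ minimize $F_k$. Note that
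$$F_{k_*}\le F_0\le73B+(J+1)/(\lambda s).\tag{4}$$

*First moment.* Let $r=\mathbb E[G\wedge6h_J]$. By Markov's inequality,
$$F_J\le r+6\cdot2^{-J}r+64B2^{-J}+1/(\lambda s).$$
If $r\le F_0$, we bound the second term using (4) and $J+1\le2^J$. If $r>F_0$, then $F_{k_*}<r$. Since $B2^{-J}=150\lambda B^2$, both cases give
$$F_{k_*}\le r+C\big(\lambda B^2+1/(\lambda s)\big).$$

*Second moment.* Let $Z=G\wedge6h_{k_*}$. For $k<k_*$, the inequalities $\mathbb EZ\le F_{k_*}\le F_k$ give
$$\mathbb E(Z-6h_k)_+\le3B\,\mathbb P(Z>h_k/2)+\mathbb E\pi_k(P)+\kappa_k.\tag{5}$$
Splitting the integral at the points $6h_k$, we also have
$$\mathbb EZ^2=2\int_0^\infty\mathbb E(Z-y)_+\,dy\le12B\,\mathbb EZ+12\sum_{k<k_*}h_k\,\mathbb E(Z-6h_k)_+.$$
We substitute (5) and use three geometric sums,
$$\sum_kh_k\mathbb 1\{Z>h_k/2\}\le4Z,\qquad\sum_{k\le J}h_k\pi_k(P)\le32\Lambda_JB^2,\qquad\sum_{k\le J}h_k\kappa_k\le\frac{4h_J}{\lambda s}.$$
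By (4), $B\,\mathbb EZ\le73B^2+h_J/(\lambda s)$. Hence $\mathbb EZ^2\le C(\Lambda_JB^2+h_J/(\lambda s))$. The claim follows because $X(A,k_*)\le Z+67B$ and $\lambda h_J\le1$. ∎

If $|\mathcal A|\le N$, the scores in Algorithm 2 satisfy the conditions of Lemma 2, since $73h_J\le1/(2\lambda)$ and $\sum_{k\le J}e^{-(J-k+1)}\le1$. Combining the three lemmas gives our main result.

**Theorem 4.** Under Assumption 1, for any prior, any class of at most $N$ agents, and any $J\ge0$, Algorithm 2 satisfies
$$\mathbb ER(\hat A)\le\min_{A\in\mathcal A}\mathbb E[G(A)\wedge6h_J]+CB\Big(\frac{\Lambda_J}{2^J}+\frac{2^J\log(eN)}{s}\Big).$$
The first term is at most $\min_{A\in\mathcal A}R(A)$.

### 4.1 Discussion

It remains to choose $J$.

**Corollary 5.** Against any class of $N$ agents, the following excess is achievable on every prior:

(a) $CB\sqrt{\log(eN)\log(es)/s}$, under Assumption 1;

(b) $C\sqrt{Kn\log(eN)\min\{K,\log(es)\}/s}$, in $K$-armed bandits.

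*Proof.* Let $H=\log(eN)$. If $s<H$, we return $S_n$, whose regret is at most $B$. Now let $s\ge H$. For (a), take $J=\lceil\log_2\sqrt{s\log(es)/H}\rceil$, so that $\Lambda_J\le C\log(es)$. With MOSS, this also gives the $\log(es)$ branch of (b).

For the other branch, we use KL Maillard sampling as the safe agent. Theorem 1 of Qin et al. [5], with their parameter $c=1/4$ and Pinsker's inequality, bounds its $t$-round regret for every $\Delta\ge0$ by
$$t\Delta+C\sum_{i:\Delta_i>\Delta}\frac{\log(\max\{e^2,t\Delta_i^2\})}{\Delta_i}.$$
Let $\Delta$ be the largest gap not exceeding $t^{-1/2}$, which may be zero. Then we can take
$$\rho_P(t)=C\sqrt t\sum_i\psi(\Delta_i\sqrt t),\qquad\psi(x)=\min\{x,x^{-1/2}\},\qquad b=CK.$$
Each $\sqrt{t_j}$ is within a factor $\sqrt2$ of $2^{-j}\sqrt n$. So $\sum_j\psi(\Delta_i\sqrt{t_j})\le C$ for each arm, and $\Lambda_J\le C$ for all $J$. Now take $J=\lceil\log_2\sqrt{s/H}\rceil$. ∎

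By (a), the number of instances needed for excess $\varepsilon B$ depends only on $\varepsilon$ and $N$. We assume nothing about the candidates. They can be a grid of posterior widths for Thompson sampling, or learned policies with no regret guarantee.

The proof of Lemma 3 has another consequence. No guard can improve a Bayes-optimal agent, so such an agent satisfies (5) for all $k$, with $Z=G$ and $\kappa_k=0$. It also has $\mathbb EG\le B$. The same sums then show that *under any prior on $K$-armed bandits, every Bayes-optimal agent has $\mathbb EG^2\le CK^2n$.* We show in Section 5.1 that the best width of UCB1 need not have this property.

### 4.2 Confidence Width Tuning

The regret of $A_\gamma$ can be discontinuous in $\gamma$, so we build a grid from the data.

**Lemma 6.** From $m$ sampled instances, we can construct $\Gamma\subset[0,1]$ with $|\Gamma|\le m(nK)^2+3$ such that, for every $y>0$,
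$$\mathbb E\min_{\gamma\in\Gamma}\mathbb E[G(A_\gamma)\wedge y\mid\Gamma]\le\inf_{\gamma}R(A_\gamma)+\frac{2y}{m+1}.$$

*Proof.* For each instance, draw $n$ rewards per arm, and let the $t$-th pull of an arm return its $t$-th reward. The possible index values are then $nK$ affine functions of $\gamma$. The signs of their pairwise differences determine the run. Let $\Gamma$ consist of $0$, $1$, all points of $[0,1]$ where two distinct functions of the same instance cross, and the midpoints between consecutive such points.

Fix any $\gamma_*$. For instance $i$, let $D_i$ be the interval of parameters at which all signs are the same as at $\gamma_*$. By construction, $\Gamma$ contains some $\gamma'\in D_1\cap\dots\cap D_m$.

The interval $D_{m+1}$ of a fresh instance can miss $\gamma'$ only if its part on one side of $\gamma_*$ is strictly contained in that of every other $D_i$. By exchangeability, this has probability at most $2/(m+1)$. Otherwise, $A_{\gamma'}$ and $A_{\gamma_*}$ have identical runs. ∎

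**Theorem 7.** Let $s\ge2$, $H=\log(ns)$, and $B_1=\sqrt{Kn\log n}$. Then
$$\mathcal E_{\rm any}\le CH\sqrt{Kn/s},\qquad\mathcal E_{\rm width}\le C\min\big\{B_1,\sqrt{nB_1H/s}\big\}.$$

*Proof.* Build $\Gamma$ from $m=\lfloor s/2\rfloor$ instances and tune on the rest, with $N=m(nK)^2+3$. Note that $\log(eN)\le CH$.

For the first bound, apply Theorem 4 with MOSS, as in the proof of Corollary 5(a). Then apply Lemma 6 with $y=6h_J$. Its error, at most $24h_J/s$, is absorbed by the last term of Theorem 4.

For the second bound, let $\lambda=\sqrt{H/(snB_1)}$, so that $\sqrt{nB_1H/s}=\lambda nB_1$. If $\lambda>1/(2n)$, return $A_1$ and use (1). Otherwise, apply Lemma 2 to $X_\gamma=G(A_\gamma)$, $\gamma\in\Gamma$, with no penalties. We have $\mathbb EX_\gamma^2\le n\mathbb EX_\gamma$ and $\inf_\gamma R(A_\gamma)\le CB_1$. By Lemma 6 with $y=n$, the excess is at most
$$C\big(\lambda nB_1+n/s+H/(\lambda s)\big)\le C\lambda nB_1.\qquad∎$$

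## 5 Lower Bounds

Our lower bounds hold even though the tuner sees the sampled instances exactly. Both use Le Cam's inequality. If two laws of the sample are within $1/2$ in total variation and $f_0,f_1\ge0$, then
$$\mathbb E_0f_0(\hat A)+\mathbb E_1f_1(\hat A)\ge\tfrac12\inf_A\big(f_0(A)+f_1(A)\big),\tag{6}$$
where the infimum is over the permitted outputs.

### 5.1 Tuners That Return a Width

We parameterize UCB1 by $w=\gamma\sqrt{2\log n}$. Let $\eta=1/100$, $m=\lfloor\eta^2n/K\rfloor$, and $w_1=(1+\eta)/4$. We use two instances.

- In $P_{\rm det}$, arm $1$ always pays $m^{-1/2}$ and the other arms always pay $0$.
- In $P_{\rm trap}$, arm $1$ is Bernoulli with mean $1-\eta$ and the other arms always pay $1/4$.

Write the expected regrets of width $w$ on these instances as $a\,x(w)$ and $a'z(w)$, respectively, where
$$a=\frac{(K-1)\sqrt m}{16(1+\eta)^2}=\Theta(\sqrt{Kn}),\qquad a'=\eta\big(\tfrac34-\eta\big)(n-1)=\Theta(n).$$

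**Lemma 8.** Let $n\ge CK$. Then $z(w)\ge1$ for $w<1/4$, and $x(w)\ge1$ for $w\ge1/4$. Moreover,
$$x(0)\le0.1,\qquad z(0)\le1.1,\qquad x(w_1)\le1.1,\qquad z(w_1)\le0.1.$$

*Proof.* We start with $P_{\rm det}$. An arm $i\ge2$ with $T$ pulls is pulled again only if $w/\sqrt T\ge m^{-1/2}$. So its final count $N_i$ is at most $1+w^2m$, and $x(w)\le16(1+\eta)^2(w^2+1/m)$. This gives both upper bounds on $x$.

Let $w\ge1/4$. If $N_1\le n/2$, the other arms have at least $n/2\ge(K-1)m$ pulls, and $x(w)\ge1$. Otherwise, arm $1$ had at least $n/4$ pulls before its last pull. Comparing indices in that round gives $w/\sqrt{N_i}\le m^{-1/2}+2w/\sqrt n$ for all $i\ge2$. Thus $N_i\ge m/(16(1+\eta)^2)$, and again $x(w)\ge1$.

Now consider $P_{\rm trap}$. If $w<1/4$ and the first reward of arm $1$ is zero, that arm is never pulled again. Hence $z(w)\ge1$.

Call the reward sequence of arm $1$ *regular* if the average of its first $T$ terms is at least $1/2$ for all $T\ge2$. The number of zeros minus the number of ones is a random walk, which ever climbs by $j$ with probability $(\eta/(1-\eta))^j$. Conditioning on the first two rewards, we see that the sequence is irregular with probability at most $3\eta^2+\eta^3/(1-\eta)\le4\eta^2$.

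On a regular sequence that starts with a one, width $0$ pulls every other arm once. On any regular sequence, width $w_1$ keeps the index of arm $1$ at least $w_1$. Another arm with $T$ pulls is then pulled again only if $1/4+w_1/\sqrt T\ge w_1$, so it is pulled at most $5/\eta^2$ times. Therefore
$$z(0)\le\frac{K+(\eta+4\eta^2)n}{\eta(n-1)},\qquad z(w_1)\le\frac{5K/\eta^2+4\eta^2n}{\eta(n-1)}.$$
These bounds tend to $1.04$ and $0.04$ as $n/K\to\infty$. ∎

We now mix the instances so that a narrow and a wide interval are tied, and then break the tie by an amount that the sample cannot detect.

**Theorem 9.** For $K\ge2$, $n\ge CK$, and $s\ge1$,
$$\mathcal E_{\rm width}\ge c\min\big\{\sqrt{Kn},\ K^{1/4}n^{3/4}/\sqrt s\big\}.$$

*Proof.* Let $f_\theta=(1-\theta)x+\theta z$. Consider its minima over $w<1/4$ and over $w\ge1/4$. They are attained and continuous in $\theta$, because $(x,z)$ takes finitely many values. By Lemma 8, the first is smaller at $\theta=1/3$ and the second is smaller at $\theta=2/3$. Fix $\theta\in[1/3,2/3]$ at which they have a common value $V$, attained at $w_-<1/4\le w_+$.

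Evaluating $f_\theta$ at $0$ and $w_1$ gives $V\le0.1+\min\{\theta,1-\theta\}$. Since $z(w_-)\ge1$ and $x(w_+)\ge1$, it follows that $x(w_-)\le0.3$ and $z(w_+)\le0.3$.

For $0<\delta\le1/3$, consider the objectives $f_\theta+\delta z$ and $f_\theta+\delta x$. In the first, any $w<1/4$ has value at least $V+\delta$, while $w_+$ has value at most $V+0.3\delta$. In the second, the same holds for any $w\ge1/4$ and for $w_-$. So every width is suboptimal by at least $0.7\delta$ in one of the objectives.

Each objective has the form $\alpha x+\beta z$ with $\alpha,\beta\in[1/3,1]$. Let $\omega=a/a'=\Theta(\sqrt{K/n})$, which is at most $1$ for $n\ge CK$. Take the prior on our two instances that gives odds $\omega\beta/\alpha$ to $P_{\rm trap}$. Its Bayes regret is the objective multiplied by $(\alpha/a+\beta/a')^{-1}\ge a/2$.

The odds of the two resulting priors lie in $[\omega/3,3\omega]$ and differ by at most $C\omega\delta$. Their KL divergence is therefore at most $C\omega\delta^2$. For $\delta=c\min\{1,(s\omega)^{-1/2}\}$, Pinsker's inequality shows that the laws of the sample are within $1/2$ in total variation. We apply (6) to the two excess regrets, which are nonnegative for every width. One of the priors has expected excess at least $ca\delta$, as claimed. ∎

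Under the tied prior ($\delta=0$), the optimal width $w_-$ suffers regret $\Omega(n)$ with probability $\Omega(\omega)$. Its pseudo-regret thus has second moment $\Omega(\sqrt K\,n^{3/2})$. This is the tail that the guard removes.

Plain minimization of the empirical regret can do worse still. Give $P_{\rm trap}$ probability $1/(2s)$. With probability at least $1/2$, the sample contains only $P_{\rm det}$, and every empirical minimizer has $w<1/4$. The expected Bayes regret is then $\Omega(n/s)$. By (1), this exceeds the regret of untuned UCB1 when $s\le c\sqrt{n/(K\log n)}$.

### 5.2 Arbitrary Tuners

Fix an integer $d\ge1$ and a gap $g\le1/4$ with $ng^2\ge1$. For each *label* $j\in[d]$, we define $K$ instances. In $P^j_1$, arm $1$ pays $\frac12\pm\frac{j-1}{2d}$ with equal probabilities, so that one pull reveals $j$. The other arms are Bernoulli with mean $1/2-g$. For $i\ge2$, instance $P^j_i$ differs only in that arm $i$ has mean $1/2+g$. Let
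$$u_j(A)=R(A,P_1^j),\qquad\bar u_j(A)=\frac1{K-1}\sum_{i\ge2}R(A,P^j_i).$$
The next lemma is the classical change-of-measure argument [6, 7].

**Lemma 10.** For every agent $A$ and label $j$, either $u_j(A)\ge K/(200g)$ or $\bar u_j(A)\ge ng/2$.

*Proof.* Let $e_i$ be the expected number of pulls of arm $i$ under $P_1^j$. If the first inequality fails, the average of $e_i$ over $i\ge2$ is at most $1/(100g^2)\le n/100$. The KL divergence between the two Bernoulli laws is at most $22g^2$. By the chain rule and Pinsker's inequality, the expected number of pulls of arm $i$ under $P^j_i$ is at most $e_i+n\sqrt{11g^2e_i}$. On average over $i\ge2$, this is at most $n/100+n\sqrt{0.11}\le n/2$. Every other pull costs at least $g$. ∎

**Theorem 11.** Let $2\le K\le n$.

(a) If $1\le s\le cn/(K\log n)$, then $\mathcal E_{\rm any}\ge c\sqrt{Kn/(s\log n)}$.

(b) Let $N\ge2$ and $d=\lfloor\log_2N\rfloor$. If $d\le s\le cdn/K$, there is a class of at most $N$ agents against which every tuner has worst-case excess at least $c\sqrt{Knd/s}$.

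*Proof.* For (a), take $d=1$ and $L=9\log n$. For (b), take $L=5$. In both cases, set
$$q=\frac d{2s},\qquad g=\sqrt{\frac{32LK}{qn}},\qquad\theta=\frac1{6400L}.$$
Then $ng^2\ge1$, and the assumption on $s$ ensures $g\le1/3200$.

*Comparators.* For each $\sigma\in\{0,1\}^d$, we exhibit an agent in the class that satisfies, for all $j$,
$$u_j\le K\ \text{ if }\sigma_j=0,\qquad u_j\le\frac{LK}g\ \text{ and }\ \bar u_j\le\frac{LK}g+\frac{ng}{32}\ \text{ if }\sigma_j=1.\tag{7}$$
Call the sum of an arm's observed rewards, less $1/2$ per pull, its *surplus*.

In (a), arm $1$ always pays $1/2$. The greedy agent $A_0$ abandons any other arm once its surplus reaches $-1/2$, so $u_1(A_0)\le K/2$ by Wald's identity. For $\sigma_1=1$, agent $A_1$ satisfies (7) by (1).

In (b), the agent pulls arm $1$ and reads $j$. If $\sigma_j=0$, it stays there. Otherwise, it tries arms $2,\dots,K$ in order, leaves each when its surplus is at most $-1/g$, and finally returns to arm $1$. By Wald's identity, an arm with mean $1/2-g$ is pulled at most $2/g^2$ times in expectation, at a cost of at most $4/g$. For an arm with mean $1/2+g$, Hoeffding's lemma shows that $\exp(-8g\cdot\text{surplus})$ is a supermartingale. That arm is therefore abandoned with probability at most $e^{-8}<1/32$. This proves (7).

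*Priors.* Draw the $\sigma_j$ independently from $\mathrm{Bernoulli}(\theta)$. Given $\sigma$, the prior chooses $j$ uniformly. It then chooses $P^j_1$ with probability $1-\sigma_jq$, and otherwise a uniformly random $P^j_i$ with $i\ge2$. Thus
$$R(A)=\frac1d\sum_{j=1}^d\big[(1-\sigma_jq)\,u_j(A)+\sigma_jq\,\bar u_j(A)\big].$$
Since $qng=32LK/g$, the comparator in (7) has Bayes regret at most $K+2\theta LK/g=K+K/(3200g)$ on average over $\sigma$.

Changing $\sigma_j$ moves the law of the sample by at most $sq/d=1/2$ in total variation. Condition on the other coordinates and apply (6) with $f_0=(1-\theta)u_j$ and $f_1=\theta q\bar u_j$. By Lemma 10, the $j$-th summand for $\hat A$ has expectation at least
$$\frac12\min\Big\{\frac{(1-\theta)K}{200g},\ \frac{\theta qng}2\Big\}\ge\frac K{800g}.$$
So for some $\sigma$, the excess is at least $3K/(3200g)-K\ge K/(1600g)$. Finally, $K/g=\sqrt{Knd/(64Ls)}$. ∎

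Theorems 7, 9, and 11(a) establish the table in Section 1. Corollary 5(b) and Theorem 11(b) match up to a factor of $\sqrt{\min\{K,\log(es)\}}$. In particular, for fixed $K$ and $s$ in the stated range, the optimal excess against the hardest class of $N$ agents is $\Theta(\sqrt{n\log(N)/s})$.

## 6 Related Work

Hsu et al. [2] analyze noisy ternary search for the best width, assuming that the Bayes regret is unimodal and the random regret is sub-Gaussian. We assume neither. Sharma and Suggala [3] prove uniform convergence for tuning UCB, with $\log t$ in place of $\log n$ in the index. In our notation, their excess is $\tilde O(n\sqrt{K/s})$. Lemma 6 uses the same piecewise-constant structure as their analysis. The meta-learning bounds of Rimon et al. [8] are also linear in the horizon. Our bound improves on that of [3] by a factor of about $\sqrt n$, and Theorem 9 shows that no rule for selecting among the $A_\gamma$ attains it.

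The heavy regret tails of aggressive algorithms are well documented [9, 10]. Guo et al. [11] study the asymmetric cost of under-exploration when algorithms are selected with estimated simulators. Simchi-Levi et al. [12] design policies that trade expected regret against tail risk. Our premium has the same form as the Pareto frontier of Lattimore [7], whose trade-off also underlies Lemma 10. We impose such a trade-off on an arbitrary agent and use it to control generalization across instances.

Monitoring an agent against a benchmark appears in conservative bandits [13], regret balancing [14], and the test-time elimination of pre-trained policies [15]. Capped losses are standard in algorithm configuration [16, 17], where the guarantee concerns the capped loss. Our guard turns a capped guarantee into one on the actual Bayes regret. Lemma 2 follows known second-order arguments [18, 19]. Selecting one candidate is also known to be suboptimal in statistical aggregation [20]. There the gain comes from averaging under a curved loss, whereas Bayes regret is linear in mixtures of agents.

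## 7 Conclusions

We show that matching the best confidence width takes far fewer instances than finding a near-optimal one. A tuner that clips the regret and guards its output saves a factor of $\sqrt{n/K}$ in the worst case, up to logarithms.

Several questions remain open. First, our upper bound covers any grid of posterior widths, but we prove the separation only for UCB1. Second, we do not know whether the factor $\min\{K,\log(es)\}$ in Corollary 5(b) is necessary. Finally, our results are worst-case and the constants are not optimized. We have not evaluated the guard empirically.
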